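\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]

\newcommand{\PP}{\mathscr{P}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\KK}{\mathscr{K}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ml}{\mathsf{l}}
\newcommand{\mr}{\mathsf{r}}
\newcommand{\Stop}{\mathrm{stop}}
\newcommand{\Fail}{\mathrm{fail}}
\newcommand{\ra}{{\triangleright}}
\newcommand{\la}{{\triangleleft}}
\newcommand{\vac}{{\circ}}

\title{Markov substitute processes with few components:\\
a quasi-polynomial law for the energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

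\begin{document}
\maketitle

\begin{abstract}
When the number of components of a Markov substitute model grows polynomially with the sentence length $L$, its energy can be computed in polynomial time and has size at most $L^{O(\log L)}$. We construct a model in which this size is reached, so that no polynomial bound is possible.
\end{abstract}

\section{Introduction}

Markov substitute processes were proposed in \cite{Mainguy,CM} as models of random sentences that extend Markov chains. The main result of Catoni and Mainguy \cite{CM} is that they form an exponential family once their support is fixed. The energy of a sentence is found by counting substitutions along a path that joins it to a reference sentence. As the authors point out, this does not give an efficient algorithm. Nor does it say how large the energy can be.

We study both questions for sentences of a given length $L$, the setting in which \cite{CM} recovers Markov chains. Apart from a bounded number of substitute exponents, the model has one parameter for each connected component of the substitution graph. Its dimension is thus $O(L^d)$ exactly when it has $O(L^d)$ components. In this case we show that the energy can be computed in polynomial time, and that its size is at most $L^{d \log_2 L + O(1)}$. The energy of a Markov chain is linear in $L$, and one might expect the true bound to be polynomial. Our main result is that it is not. For every large $d$, one fixed finite set of substitutions has $O(L^d)$ components and an energy of size at least $L^{(d/30) \log_2 L}$.

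The closest earlier work is about rewriting systems. The existence of an energy function is undecidable for graph rewriting rules \cite{DO}. Substitutions that change the length can combine polynomially many classes with an undecidable word problem, as in the Minsky machine semigroups of \cite[Sections 3 and 4]{Sapir}, from which we borrow some of our tools. For substitutions that preserve the length, the case of boundedly many components is described in \cite{Piontkovski}. Components of exponential diameter are studied in \cite{BGKL}, whose main example has exponentially many components. For groups, polynomial growth forces derivations of polynomial length \cite{Gromov,GHR}. We know of no earlier length preserving system with polynomially many components whose diameter, or energy, is superpolynomial.

\section{Definition of growth and amplitude}

Let $D$ be a finite dictionary, whose elements we call symbols. According to \cite[Proposition 3.3]{CM}, a finite family of finite substitute sets can be replaced by a finite set of pairs. On the domain $D^L$, a pair of strings of different lengths imposes no condition. We therefore lose nothing by considering a set of pairs
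\[
\PP = \bigl\{ \{y_{i,0}, y_{i,1}\}, \ 1 \le i \le I \bigr\}, \qquad |y_{i,0}| = |y_{i,1}| \ge 1.
\]
A probability measure $\Prob$ on $D^L$ belongs to the Markov substitute model $\MM(D^L, \PP)$ when there is a vector of substitute exponents $\beta \in \mathbb{R}^I$ such that
\begin{equation}
\label{eq:def}
\Prob(x \, y_{i,1} \, x') = \Prob(x \, y_{i,0} \, x') \exp(\beta_i)
\qquad \text{whenever } x \, y_{i,0} \, x' \in D^L.
\end{equation}

A substitution replaces an occurrence of one member of a pair by the other member. Substitutions are the edges of a graph on each $D^\ell$. We write $s \sim s'$ when $s$ and $s'$ lie in the same component, $\overline{s}$ for the component of $s$, and $\KK_\ell$ for the set of components of $D^\ell$. The support of a measure satisfying \eqref{eq:def} is a union of components. For a non-empty set $\CC \subset \KK_L$, we let $\MM_{\CC}(D^L, \PP)$ be the set of those measures whose support is $\bigcup \CC$.

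The \emph{count vector} of a path is the vector $T \in \mathbb{Z}^I$ whose $i$th coordinate is the number of substitutions $y_{i,0} \to y_{i,1}$ on the path, minus the number of substitutions $y_{i,1} \to y_{i,0}$. If the path goes from $s$ to $s'$, then
\begin{equation}
\label{eq:path}
\Prob(s') = \Prob(s) \exp \langle \beta, T \rangle.
\end{equation}

\begin{dfn}
The \emph{growth} of $\PP$ is $N(L) = \max_{\ell \le L} |\KK_\ell|$. Its \emph{diameter} $\Delta(L)$ is the largest diameter of a component of $D^\ell$, for $\ell \le L$. Its \emph{amplitude} is
\[
E(L) = \sup \log \frac{\Prob(s')}{\Prob(s)},
\]
where $\Prob$ ranges over the measures satisfying \eqref{eq:def} for some $\beta \in [-1,1]^I$, and $s \sim s'$ range over the support of $\Prob$.
\end{dfn}

The amplitude is the largest oscillation of the energy on one component when the exponents are bounded by one. By \eqref{eq:path}, $E(L) \le \Delta(L)$.

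For the Markov chain model of \cite[Section 4.2]{CM}, we have $N(L) \le |D|^2$ and $E(L) \le L$. For the single pair $\{ab, ba\}$ on $D = \{a, b\}$, the energy is the number of inversions, so that $N(L) = L + 1$ and $E(L) = \lfloor L^2/4 \rfloor$.

\section{Markov substitute processes as layered automata}

We begin with what can be gained when the growth is small. For $K \in \KK_\ell$ and a string $y$, write $K \cdot y$ for the component that contains all the strings $sy$, $s \in K$. The maps $K \mapsto K \cdot a$, $a \in D$, define an automaton with layers $\KK_0, \dots, \KK_L$. The energy can be read along its transitions.

\begin{prop}
\label{prop:algo}
In time polynomial in $L$, $N(L)$, $|D|$ and the total length of the pairs, one can compute this automaton, a representative $s_K$ of each component $K$, and vectors $\theta(K, a) \in \mathbb{Z}^I$ such that, for any $s = a_1 \cdots a_L$,
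\[
T(s) = \sum_{\ell = 1}^{L} \theta \bigl( \overline{a_1 \cdots a_{\ell - 1}}, a_\ell \bigr)
\]
is the count vector of a path from $s_{\overline{s}}$ to $s$. Given $\CC \subset \KK_L$, one can also compute in polynomial time a basis of a subspace $F_{\CC} \subset \mathbb{R}^I$ such that $\MM_{\CC}(D^L, \PP)$ consists of the measures
\begin{equation}
\label{eq:family}
\Prob(s) = Z^{-1} \exp \bigl( \gamma_{\overline{s}} + \langle \beta, T(s) \rangle \bigr), \qquad s \in \bigcup \CC,
\end{equation}
where $\beta \in F_{\CC}$, $\gamma \in \mathbb{R}^{\CC}$ and $Z$ is the normalizing constant.
\end{prop}

\begin{proof}
We use a graded form of the enumeration procedure of \cite{TC}, keeping track of count vectors. We will choose $\theta(K, a)$ to be the count vector of a path from $s_{K \cdot a}$ to $s_K a$. For a string $y$, let $\theta(K, y)$ be the sum of the vectors met when reading $y$ from $K$. It is then the count vector of a path from $s_{K \cdot y}$ to $s_K y$, which gives the claim about $T$.

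Suppose that the layers up to $\KK_{\ell - 1}$ have been built. Form a graph with vertex set $\KK_{\ell - 1} \times D$ as follows. For each pair of length $m \le \ell$, written $y_{i,0} = t a$ and $y_{i,1} = t' a'$ with $a, a' \in D$, and for each $K \in \KK_{\ell - m}$, draw an edge from $(K \cdot t, a)$ to $(K \cdot t', a')$ with label
\[
\theta(K, t) + \delta_i - \theta(K, t'),
\]
where $\delta_i$ is the $i$th basis vector. This label is the count vector of a path from $s_{K \cdot t} \, a$ to $s_{K \cdot t'} \, a'$.

Send each string $sa \in D^\ell$ to the vertex $(\overline{s}, a)$. Strings sent to equal or adjacent vertices are equivalent. Conversely, a substitution that avoids the last position does not change the vertex, and any other substitution follows an edge. The components of our graph can thus be identified with $\KK_\ell$. In each of them choose a spanning tree and a root $(K_0, a_0)$, and take $s_{K_0} a_0$ as representative. Let $\theta(K, a)$ be the signed sum of the labels on the tree path from the root to $(K, a)$. If $M \ge 1$ bounds the $\ell^1$ norms of the earlier vectors, then $2 L |D| N(L) M$ bounds those of the new ones. All the integers involved therefore have polynomially many digits.

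Now put $g(K, i) = \theta(K, y_{i,0}) + \delta_i - \theta(K, y_{i,1})$. Since $K \cdot y_{i,0} = K \cdot y_{i,1}$,
\begin{equation}
\label{eq:defect}
T(x \, y_{i,0} \, x') + \delta_i - T(x \, y_{i,1} \, x') = g(\overline{x}, i).
\end{equation}
Call $(K, i)$ relevant when the automaton can reach $\CC$ from $K \cdot y_{i,0}$. Let $F_{\CC}$ be the orthogonal complement of the vectors $g(K, i)$ with $(K, i)$ relevant. It is computed by a backward search and Gaussian elimination. By \eqref{eq:defect}, each of these vectors is the count vector of a loop in $\bigcup \CC$. Hence \eqref{eq:path} shows that any $\Prob \in \MM_{\CC}(D^L, \PP)$ has its exponents in $F_{\CC}$ and is of the form \eqref{eq:family}. Conversely, when $\beta \in F_{\CC}$, equation \eqref{eq:defect} shows that \eqref{eq:family} satisfies \eqref{eq:def}.
\end{proof}

The usual forward recursion on this automaton computes $Z$, and backward sampling draws exactly from $\Prob$, both with a polynomial number of operations on real numbers.

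The bound on the energy given by this proof is exponential in $L$. A halving argument, in the spirit of \cite{Savitch}, does much better.

\begin{prop}
\label{prop:upper}
Let $k = \lceil \log_2 L \rceil$. Then
\[
E(L) \le \Delta(L) < |D| \, 2^k \prod_{j = 0}^{k - 1} N(2^j)^2.
\]
In particular, if $N(L) = O(L^d)$, then $\Delta(L) \le L^{d \log_2 L + O(1)}$.
\end{prop}

\begin{proof}
For $\ell \le 2m$, cut the strings of $D^\ell$ at a fixed position into two parts of length at most $m$. Group the strings according to the components of their two parts. There are at most $N(m)^2$ groups, and two strings of the same group are at distance at most $2 \Delta(m)$. A shortest path has therefore at most $2 \Delta(m) + 1$ vertices in each group, so that
\[
\Delta(2m) + 1 \le 2 N(m)^2 \bigl( \Delta(m) + 1 \bigr).
\]
The first claim follows by induction from $\Delta(1) + 1 \le |D|$. If $N(m) \le A m^d$ for all $m \ge 1$, the bound is at most $|D| (2A^2)^k \, 2^{d k (k - 1)}$, which gives the second claim.
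\end{proof}

\section{An example with quasi-polynomial energy}

We now show that the exponent in Proposition \ref{prop:upper} has the right order, both in $L$ and in $d$.

\begin{prop}
\label{prop:main}
There is an absolute constant $\kappa$ with the following property. For any integer $h \ge 1$, there are a finite dictionary $D$ and a finite set $\PP$ of length preserving pairs, of length at most four, such that:
\begin{enumerate}
\item $N(L) = O(L^{7h + \kappa})$.
\item For any $n \ge 3$ and any $L \ge n^2 + n + 1$, there are a component $C \in \KK_L$ and a function $U : C \to \mathbb{N}$ with
\[
\max U - \min U \ge n^{h \log_2 n}.
\]
Each substitution $y_{i,0} \to y_{i,1}$ changes $U$ by an amount in $\{-1, 0, 1\}$ that depends only on $i$.
\end{enumerate}
Consequently, for any $d \ge 15(\kappa + 7)$, there is a finite set of pairs such that $N(L) = O(L^d)$ and, for all large $L$,
\begin{equation}
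\label{eq:main}
L^{(d/30) \log_2 L} \le E(L) \le \Delta(L) \le L^{d \log_2 L + O(1)}.
\end{equation}
\end{prop}

A counter with $\log L$ digits in base $L$ would have the required amplitude. The difficulty is that $N$ counts the components of all strings, including fragments of such a counter. A fragment that held many high digits, and had no means of decreasing them, would make the growth superpolynomial. We will arrange the digits so that every fragment can empty all but three of them by its own means. We first do this with an alphabet that depends on $n$, and then reduce the construction to a fixed finite set of pairs.

\subsection{A recursive structure with few classes}

Fix $h \ge 1$. For $n \ge 3$, put $R = R_n = (n + 1)^h - 1$. The \emph{level} $\nu(p)$ of a positive integer $p$ is the exponent of the largest power of two that divides $p$.

\begin{dfn}
A \emph{cell} of order $n$ consists of an address $i \in \{1, \dots, n\}$ and one of the following states:
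\begin{itemize}
\item the vacant state $\vac$;
\item a \emph{particle} $[p, c]$, with home $p \in \{1, \dots, n\}$ and load $c \in \{0, \dots, R\}$;
\item a right arrow $\ra_p$, with $1 \le p \le i$, or a left arrow $\la_p$, with $i \le p \le n$.
\end{itemize}
Two cells, with states $\sigma$ and $\sigma'$, are \emph{compatible} when they have the same order, their addresses are $i$ and $i + 1$, and
\begin{equation}
\label{eq:compat}
\begin{aligned}
\sigma = \ra_p & \iff \sigma' \text{ is } \ra_p \text{ or a particle with home } p, && \text{for all } p \le i, \\
\sigma' = \la_p & \iff \sigma \text{ is } \la_p \text{ or a particle with home } p, && \text{for all } p > i.
\end{aligned}
\end{equation}
A \emph{row} is a sequence of at least two cells in which consecutive cells are compatible. Its addresses form an interval of $\{1, \dots, n\}$. Its \emph{weight} $W$ is the sum of $c \, R^{\nu(p)}$ over its particles $[p, c]$.
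\end{dfn}

The arrows form a trail from the home of a particle to its present address. They keep its way back free. We allow the following \emph{moves} on two compatible cells with addresses $i$ and $i + 1$:
\begin{align*}
\text{(M1)} && [p, c] \;\; \vac & \;\longrightarrow\; \ra_p \;\; [p, c], && p \le i, \\
\text{(M2)} && \vac \;\; [p, c] & \;\longrightarrow\; [p, c] \;\; \la_p, && p > i, \\
\text{(M3)} && \vac & \;\longrightarrow\; [p, 0], && p \text{ the address of this cell}, \\
\text{(M4)} && [p, c] & \;\longrightarrow\; [p, c - 1], && c \ge 1, \ \nu(p) = 0, \\
\text{(M5)} && [p, c] \;\; [p', 0] & \;\longrightarrow\; [p, c - 1] \;\; [p', R], && c \ge 1, \ \nu(p') = \nu(p) - 1.
\end{align*}
Moves (M3) and (M4) may act on either cell, and (M5) may be read with the two cells in either order. This gives eight partial maps on pairs of compatible cells, which we number from $1$ to $8$. Two rows are \emph{equivalent} when they are joined by moves and inverse moves.

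\begin{lemma}
\label{lem:invariant}
Moves and inverse moves transform rows into rows. Move \textup{(M4)} lowers the weight by one, and the other moves preserve it.
\end{lemma}

\begin{proof}
The statement about weights is immediate. The conditions \eqref{eq:compat} ignore loads, and do not distinguish a vacant cell from a particle at home. This settles (M3), (M4) and (M5).

Both sides of (M1) are compatible pairs. In its relation with cell $i - 1$, cell $i$ plays the role of $\sigma'$, and the conditions do not distinguish $[p, c]$ from $\ra_p$. In its relation with cell $i + 2$, cell $i + 1$ plays the role of $\sigma$, and the conditions do not distinguish $\vac$ from $[p, c]$, because $p \le i$. Move (M2) is the mirror image of (M1).
\end{proof}

\begin{lemma}
\label{lem:unload}
Suppose that a row has a particle $[p, c]$ at its home $p$. Suppose also that the $2^{\nu(p)} - 1$ cells that follow it, or the $2^{\nu(p)} - 1$ cells that precede it, belong to the row and are vacant. Replacing this particle by $\vac$ then gives an equivalent row.
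\end{lemma}

\begin{proof}
We argue by induction on $j = \nu(p)$. By (M3), it is enough to show that a positive load can be lowered by one without any other change. For $j = 0$ this is (M4).

Let $j \ge 1$, and assume that the vacant cells are on the right, the other case being symmetric. The address $p' = p + 2^{j - 1}$ has level $j - 1$. Create $[p', 0]$ there by (M3), bring the particle from $p$ to $p' - 1$ by (M1), apply (M5), and bring the particle back home. We now have $[p, c - 1]$ at $p$ and $[p', R]$ at $p'$. The $2^{j - 1} - 1$ cells that follow $p'$ are vacant, so the induction hypothesis removes the second particle.
\end{proof}

\begin{lemma}
\label{lem:rows}
The rows of order $n$ fall into $O(n^7 R^3)$ equivalence classes.
\end{lemma}

\begin{proof}
In a given class, choose a row with as few arrows as possible. It contains neither $\ra_p \, [p, c]$ nor $[p, c] \, \la_p$, since an inverse move would remove an arrow. By \eqref{eq:compat}, its right arrows are then all equal and fill a final segment, and its left arrows are all equal and fill an initial segment. For the same reason, any particle that is not in the first or the last cell is at home.

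Let $J$ be the interval of addresses left after discarding the arrows, the first cell and the last cell. Suppose that $J$ holds at least two particles. Let $p$ be the address of one of lowest level $j$, and let $p'$ be the address of another one, say $p' > p$. Both are multiples of $2^j$, so $p' \ge p + 2^j$. The addresses strictly between $p$ and $p + 2^j$ lie in $J$ and have level less than $j$. Their cells are therefore vacant, and Lemma \ref{lem:unload} removes the particle at $p$. We can repeat this until $J$ holds at most one particle.

The resulting row is determined by its first and last addresses, its numbers of left and right arrows, the states of its first and last cells, and the particle left in $J$, if any. There are $O(n)$ choices for each of the first four items and $O(nR)$ for each of the last three.
\end{proof}

\subsection{Reduction to a finite set of pairs}

We will write cells in unary notation and have the moves carried out by a counter machine. Using counters, and sending ill-formed strings to a zero, comes from the Minsky machine semigroups \cite{Sapir}. Controlling reversed rules through the determinism of the machine goes back to \cite{Post}. Two further features are needed here. Any two adjacent cells must be able to start a machine of their own, and the machine must halt from every configuration, even one that no proper computation reaches.

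Let $V$ be a finite set of variables and $\Gamma = \{0, 1\}^V$. A \emph{block} of length $n \ge 1$ is a string $a_1 \cdots a_n \in \Gamma^n$ such that $a_1 \ge \dots \ge a_n$ in each coordinate. The value of a variable $X$ in the block is the number of ones in coordinate $X$. Blocks of length $n$ thus correspond to the elements of $\{0, \dots, n\}^V$.

The \emph{code} of a cell of order $n$ is a block of length $n$. Three variables hold the address, the kind of state (a number from $0$ to $3$) and the index $p$. Another $h$ variables hold the digits of the load in base $n + 1$. Fields that the state does not use are zero. The remaining variables, called scratch variables, are also zero.

A \emph{program} acts on two blocks, whose lengths may differ. It has a finite set $Q$ of instructions, including three terminal ones, $\Stop_0$, $\Stop_1$ and $\Fail$. Each of the others has the form
\begin{quote}
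try to add $1$ (or $-1$) to the variable $X$ of the first (or second) block; if the result is within range, store it and go to $q'$; otherwise change nothing and go to $q''$.
\end{quote}

\begin{lemma}
\label{lem:program}
There is a program with $|V| = h + v_0$, where $v_0$ is an absolute constant, and with entry instructions $q_1, \dots, q_8$, that has the following properties.
\begin{enumerate}
\item From any instruction and any two blocks, it reaches a terminal instruction.
\item From $q_t$, it reaches $\Fail$ if and only if the blocks are not the codes of two compatible cells.
\item From $q_t$ and the codes of two compatible cells, it performs move number $t$ if that move applies, and otherwise returns the blocks unchanged. It ends at $\Stop_1$ if it has performed \textup{(M4)}, and at $\Stop_0$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
We use only sequencing, branching, exits to terminal instructions, and loops of the form ``while $X$ can be decreased (or increased), do so and execute $B$'', where $B$ contains no instruction on $X$. These are bounded versions of the loop programs of \cite{MR}. Such a program terminates from any instruction and any values, by induction on its structure: if it is started inside $B$, then $B$ terminates, and the range of $X$ bounds the number of remaining turns. This gives the first property.

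A variable is tested for zero by trying to decrease it, and undoing the change in case of success. The program first checks that all scratch variables are zero. It then fills a scratch variable of the first block while increasing one of the second block, checks that both reach their maximum together, and clears them. This verifies that the blocks have the same length $n$. Three increments, which are then undone, verify that $n \ge 3$. Any unsuccessful check leads to $\Fail$.

All variables now have the same range, and we can use the following routines. A variable is copied by emptying it into two scratch variables and emptying one of them back. Two variables are compared by decreasing copies of them together. The parity and the half of a number are obtained by emptying a copy while switching a flag. The level of $p$ is obtained by repeating $n$ times, on a copy of $p$, the operation ``if it is even, halve it and count one''. A load is tested for zero, set to $R$, decreased by one, or transferred to the other block by treating its $h$ digits one after the other.

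Being a code, being compatible, and the conditions of the moves are finite Boolean combinations of these tests. The moves are finite sequences of these assignments. The program makes the tests, performs the move if it applies, and clears the scratch variables. The same scratch variables serve for all digits, so their number does not depend on $h$.
\end{proof}

Let us now describe the dictionary $D$. It contains an error symbol $z$, the \emph{plain} symbols, which are the elements of $\Gamma$ and a wall $\#$, and the \emph{marked} symbols. A marked symbol is a plain symbol equipped with a side and a mark. The side is $0$ for a wall, and $1$ or $2$ for an element of $\Gamma$. The mark is $\ml$, $\mr$, $*$, or a \emph{head}, that is, an element of $H = \{ \overleftarrow{q}, \overrightarrow{q} : q \in Q \}$.

\begin{dfn}
A string is \emph{legal} when it does not contain $z$ and any two consecutive symbols satisfy the following conditions.
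\begin{enumerate}
\item[(L1)] The underlying plain symbols $a, a'$ are not both walls, and $a \ge a'$ if neither is a wall.
\item[(L2)] If only the second symbol is marked, the first is a wall, and the second has side $1$ and a mark other than $\mr$.
\item[(L3)] If both are marked, their sides read $11$, $10$, $02$ or $22$, and their marks read $\ml\ml$, $\ml{*}$, $\ml m$, $m \mr$ or $\mr\mr$, with $m \in H$.
\item[(L4)] If only the first is marked, either its mark is $*$, or it has side $2$ and a mark in $H \cup \{\mr\}$ and the second symbol is a wall.
\end{enumerate}
A legal string is \emph{closed} when its first and last symbols are plain. A \emph{zone} of a closed string is a maximal interval of marked symbols.
\end{dfn}

A zone starts just after a plain wall and contains at most one wall. There are two kinds of zones. In a \emph{waiting} zone the marks read $\ml \cdots \ml \, *$. In a \emph{running} zone they read $\ml \cdots \ml \, m \, \mr \cdots \mr$, with $m \in H$. By (L4), a running zone covers exactly two whole blocks and the wall between them, and is bounded by two plain walls.

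We define four kinds of \emph{steps} on closed strings.
\begin{enumerate}
\item[(S1)] \emph{Retraction.} The last symbol of a waiting zone becomes plain. The mark $*$ passes to the previous symbol of the zone, if there is one.
\item[(S2)] \emph{Launch.} In a waiting zone that covers two whole blocks, $*$ is replaced by $\overleftarrow{q_t}$, for some $t \in \{1, \dots, 8\}$. The condition means that $*$ is on side $2$ and is followed by a wall.
\item[(S3)] \emph{Computation.} A head $\overleftarrow{q}$ moves one place to the left, except on the first symbol of its zone, where it becomes $\overrightarrow{q}$. For a non-terminal instruction $q$, call \emph{target} the first zero (if $q$ adds $1$) or the last one (if $q$ adds $-1$) in the coordinate and the block named by $q$. A head $\overrightarrow{q}$ that is on the target flips this bit and becomes $\overleftarrow{q'}$. Any other head $\overrightarrow{q}$ moves one place to the right, except on the last symbol of its zone. There it becomes $\overleftarrow{q''}$ if $q$ is not terminal, and has no computation step if $q$ is terminal. When a head moves, the marks $\ml$ and $\mr$ are adjusted accordingly.
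\item[(S4)] \emph{Return.} A head $\overrightarrow{\Stop_0}$ or $\overrightarrow{\Stop_1}$ on the last symbol of its zone is replaced by $*$.
\end{enumerate}
Each step transforms a closed string into a closed string, and modifies one symbol or two consecutive symbols. Call \emph{window} of the step these symbols together with one neighbour on each side. Whether the step applies, and what it does, can be read in the window.

\begin{dfn}
The set $\PP$ consists of
\begin{itemize}
\item the \emph{step pairs} $\{y, y'\}$, where $y$ and $y'$ are the contents of the window before and after a step;
\item the \emph{error pairs}, namely $\{ab, zz\}$ for each illegal string $ab \ne zz$ of length two, and $\{a, z\}$ for each symbol $a$ marked $\overleftarrow{\Fail}$ or $\overrightarrow{\Fail}$.
\end{itemize}
\end{dfn}

This is a finite set of pairs of length at most four, and it does not depend on $n$. The two members of a step pair are legal and have the same end symbols. Using a step pair in a closed string, in either direction, thus gives a closed string, and the two strings are related by a step. The error pairs let $z$ spread, so that any string of length $\ell$ that is illegal, or has a head bearing $\Fail$, is equivalent to $z^\ell$.

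Under (S3), each running zone evolves deterministically and independently of the others. Wherever it starts, a head with a non-terminal instruction is of the form $\overleftarrow{q}$ after finitely many steps, and from then on it executes the program faithfully. By Lemma \ref{lem:program}, every running zone therefore ends with a terminal instruction on its last symbol. We call this instruction the \emph{verdict} of the zone.

If no running zone of a closed string $s$ has verdict $\Fail$, we define the \emph{outcome} $\omega(s)$ as the plain string obtained by running all of them to the end and then erasing all sides and marks. By (S3), (S4) and (S1), we have $s \sim \omega(s)$. If some verdict is $\Fail$, the outcome is undefined and $s \sim z^{|s|}$.

The \emph{code} of a row $\rho$ is the plain string $\varphi(\rho) = \# u_1 \# \cdots \# u_m \#$, where $u_1, \dots, u_m$ are the codes of its cells.

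\begin{lemma}
\label{lem:simul}
Equivalent rows have equivalent codes. A string $s = \# u_1 \# \cdots \# u_m \#$, made of $m \ge 2$ blocks, is either the code of a row or equivalent to $z^{|s|}$.
\end{lemma}

\begin{proof}
By inverse retractions, we can cover any two adjacent blocks of $s$ with a waiting zone, and then launch any $q_t$. If these blocks are not the codes of compatible cells, the verdict is $\Fail$. If $s$ is the code of a row and move number $t$ applies to these two cells, the outcome is the code of the row after the move.
\end{proof}

\subsection{The number of components}

\begin{lemma}
\label{lem:growth}
The growth of $\PP$ is $O(L^{7h + \kappa})$, where $\kappa = 5 v_0 + 16$.
\end{lemma}

\begin{proof}
Put $v = |V| = h + v_0$. We first count the legal strings of length at most $L$ that contain no plain wall. By (L2), the marked symbols of such a string form an initial segment, and by (L3) at most one of them is a wall. The underlying plain string thus consists of at most two blocks and one wall, which leaves $O(L^{2v + 2})$ possibilities. There are $O(L^2)$ ways to choose the marked segment, its sides and its marks. The count is therefore $O(L^{2v + 4})$.

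Consider now $s \in D^\ell$, with $\ell \le L$ and $s \not\sim z^\ell$. This string is legal. If it contains a plain wall, write $s = s_- s_0 s_+$, where $s_0$ goes from the first plain wall to the last one. We have just counted the possible strings $s_-$ and $s_+$. The string $s_0$ is closed and is not equivalent to a power of $z$, so that
\[
s_0 \sim \omega(s_0) = \# u_1 \# \cdots \# u_m \#,
\]
where the $u_j$ are blocks and $m \ge 0$. There are $O(L^{v + 1})$ such strings with $m \le 1$. If $m \ge 2$, Lemma \ref{lem:simul} shows that $\omega(s_0)$ is the code of a row, of some order $n \le L$. By Lemmas \ref{lem:rows} and \ref{lem:simul}, these codes lie in at most $\sum_{n \le L} O(n^7 R_n^3) = O(L^{3h + 8})$ components.

The component of $s$ is determined by $s_-$, $s_+$ and the component of $s_0$. Hence
\[
N(L) = O \bigl( L^{4v + 8} (L^{v + 1} + L^{3h + 8}) \bigr) = O \bigl( L^{7h + 5 v_0 + 16} \bigr). \qedhere
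\]
\end{proof}

\subsection{The energy function}

Fix $n \ge 3$ and $L \ge n^2 + n + 1$. The code of a row with $n$ cells of order $n$ has length $n^2 + n + 1$. We complete it with the string $w$ made of $L - n^2 - n - 1$ copies of the zero vector of $\Gamma$. Let $G$ be the set of closed strings $s \in D^L$ whose outcome is defined and equal to $\varphi(\rho) w$, for some row $\rho = \rho(s)$ of order $n$ with addresses $1, \dots, n$. For $s \in G$, put
\[
U(s) = W \bigl( \rho(s) \bigr) + \bigl| \{ \text{running zones of } s \text{ with verdict } \Stop_1 \} \bigr|.
\]

\begin{lemma}
\label{lem:energy}
The set $G$ is a union of components. On $G$, a return from $\Stop_1$ lowers $U$ by one, and all other steps preserve $U$.
\end{lemma}

\begin{proof}
A string of $G$ is legal and has no head bearing $\Fail$, so no error pair applies to it. It remains to consider a step $s \to s'$ between closed strings, at least one of which is in $G$.

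Steps (S1), (S3) and (S4) change neither the existence of the outcome nor its value, so both strings are in $G$. Steps (S1) and (S3) preserve all verdicts. Step (S4) removes one running zone, and changes $U$ as stated.

Suppose that the step launches $q_t$ on two blocks $u$ and $u'$. If $s \in G$, these blocks appear unchanged in $\omega(s)$, each between two walls, so they are the codes of consecutive cells of $\rho(s)$. If $s' \in G$, the verdict of the new zone is not $\Fail$, and the second property of Lemma \ref{lem:program} applies. In both cases $u$ and $u'$ are the codes of compatible cells.

The other zones are common to $s$ and $s'$, so both outcomes are defined. By the third property of Lemma \ref{lem:program}, they are equal or differ by move number $t$. Lemma \ref{lem:invariant}, applied to this move or to its inverse, shows that both strings are in $G$. If the move performed is (M4), the weight goes down by one and the new zone has verdict $\Stop_1$. Otherwise the weight is unchanged and the verdict is $\Stop_0$. In all cases $U(s') = U(s)$.
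\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
The first statement is Lemma \ref{lem:growth}.

For the second one, let $\rho_0$ be the row of $n$ vacant cells of order $n$, and let $C \subset G$ be the component of $\varphi(\rho_0) w$. By Lemma \ref{lem:energy}, the change of $U$ under a substitution in $C$ belongs to $\{-1, 0, 1\}$ and depends only on the pair and on the direction in which it is used. Put $j = \lfloor \log_2 n \rfloor$, and let $\rho_1$ be obtained from $\rho_0$ by placing the particle $[2^j, R]$ at its home. The $2^j - 1$ cells before it are vacant. By Lemmas \ref{lem:unload} and \ref{lem:simul}, $\varphi(\rho_1) w \in C$, and
\[
U \bigl( \varphi(\rho_1) w \bigr) - U \bigl( \varphi(\rho_0) w \bigr) = R^{j + 1} \ge n^{h \log_2 n}.
\]

Finally, for any $t \in \mathbb{R}$, the probability measure
\begin{equation}
\label{eq:Pt}
\Prob_t(s) = Z_t^{-1} \exp \bigl( - t \, U(s) \bigr), \qquad s \in C,
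\end{equation}
belongs to $\MM_{\{C\}}(D^L, \PP)$, with exponents in $\{-t, 0, t\}$. Taking $t = 1$ and the largest admissible $n$, which is equivalent to $\sqrt{L}$, we get
\begin{equation}
\label{eq:osc}
E(L) \ge \max U - \min U \ge L^{(h/4 - o(1)) \log_2 L}.
\end{equation}
Given $d \ge 15(\kappa + 7)$, choose $h = \lfloor (d - \kappa)/7 \rfloor$. Then $N(L) = O(L^d)$ and
\[
\frac{h}{4} > \frac{d - \kappa - 7}{28} \ge \frac{d}{30}.
\]
Together with Proposition \ref{prop:upper}, this proves \eqref{eq:main}.
\end{proof}

\section{Statistical consequences}

For a Markov chain of length $L$, the end points and the transition counts form a sufficient statistic with polynomially many values. Given the end points, it is also enough to know $O(\log L)$ digits of each substitute exponent to approximate the law. Both properties can fail in a Markov substitute model of polynomial dimension.

\begin{prop}
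\label{prop:stat}
Consider the set of pairs built for \eqref{eq:main} and the component $C$ used in \eqref{eq:osc}. Put $\Lambda = L^{(d/30) \log_2 L}$. The following holds for all large $L$.
\begin{enumerate}
\item Any statistic of one sentence that is sufficient for $\MM_{\{C\}}(D^L, \PP)$ takes at least $\Lambda$ values.
\item Two measures of $\MM_{\{C\}}(D^L, \PP)$ have all their exponents in $[-1/\Lambda, 1/\Lambda]$ and are at total variation distance at least $1 - 2e^{-L}$.
\item Consider any probability measure $\Prob$ on $C$ and any Markov chain on $C$ that makes at most one substitution at each step. For some starting point, the law of the chain stays at total variation distance at least $1/2$ from $\Prob$ up to time $\Lambda$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $A = \max U - \min U$ and $M = (\max U + \min U)/2$. By \eqref{eq:osc}, $A/\Lambda$ grows faster than any power of $L$.

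By the factorization criterion, the ratio $\Prob_1/\Prob_0$ of the measures \eqref{eq:Pt} is a function of any sufficient statistic, and hence so is $U$. Since $C$ is connected and a substitution changes $U$ by at most one, $U$ takes $A + 1$ values. This proves the first statement.

For the second one, take $t = 2L(1 + \log |D|)/A$, which is less than $1/\Lambda$ for large $L$. Bounding $Z_t$ below by its largest term, we obtain
\[
\Prob_t(U \ge M) \le |D|^L e^{-tA/2} = e^{-L}.
\]
In the same way $\Prob_{-t}(U \le M) \le e^{-L}$, so $\Prob_t$ and $\Prob_{-t}$ are as required.

For the third one, one of the events $\{U \ge M\}$ and $\{U \le M\}$ has probability at least $1/2$ under $\Prob$. A chain started at the opposite extremum of $U$ needs at least $A/2 > \Lambda$ steps to reach it.
\end{proof}

The first two statements have the right order. On any component, the count vector of a shortest path from a reference sentence is a sufficient statistic, and it takes at most $(2\Delta(L) + 1)^I$ values. Moreover, by \eqref{eq:path}, two measures on one component whose exponents differ by at most $\eta$ satisfy $|\log(\Prob/\Prob')| \le \eta \, \Delta(L)$. Under polynomial growth, a number of digits of order $(\log L)^2$ is therefore always enough, and sometimes necessary. The third statement shows that simulation by successive substitutions can take superpolynomial time in a model where Proposition \ref{prop:algo} provides exact samples with polynomially many operations.

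\section{Conclusion}

For Markov substitute models of polynomial dimension on $D^L$, the exponential family of \cite{CM} can be constructed in polynomial time. Its energy, and the paths of substitutions that define it, have size $L^{\Theta(\log L)}$ in the worst case. In the language of semigroups, a finitely presented monoid with length preserving relations and polynomial growth has Dehn function at most $L^{O(\log L)}$, and this order is attained.

We have not tried to optimize the constant $1/30$ in \eqref{eq:main}, nor to find the smallest degree of growth that allows a superpolynomial energy. The measures of our example are carried by a single component. We leave open whether the same amplitude can be reached by measures that are positive on the whole of $D^L$.

\begin{thebibliography}{}

\bibitem[Balasubramanian et~al., 2023]{BGKL}
Balasubramanian, S., Gopalakrishnan, S., Khudorozhkov, A., and Lake, E. (2023).
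\newblock Glassy word problems: ultraslow relaxation, Hilbert space jamming, and computational complexity.
\newblock arXiv:2312.04562.

\bibitem[Catoni and Mainguy, 2016]{CM}
Catoni, O. and Mainguy, T. (2016).
\newblock Markov substitute processes: a new model for linguistics and beyond.
\newblock arXiv:1603.07850.

\bibitem[Danos and Oury, 2010]{DO}
Danos, V. and Oury, N. (2010).
\newblock Equilibrium and termination.
\newblock arXiv:1006.1430.

\bibitem[Gersten et~al., 2003]{GHR}
Gersten, S.~M., Holt, D.~F., and Riley, T.~R. (2003).
\newblock Isoperimetric inequalities for nilpotent groups.
\newblock {\em Geometric and Functional Analysis}, 13:795--814.

\bibitem[Gromov, 1981]{Gromov}
Gromov, M. (1981).
\newblock Groups of polynomial growth and expanding maps.
\newblock {\em Publications Math\'ematiques de l'IH\'ES}, 53:53--78.

\bibitem[Mainguy, 2014]{Mainguy}
Mainguy, T. (2014).
\newblock {\em Markov Substitute Processes}.
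\newblock PhD thesis, ENS, Paris.

\bibitem[Meyer and Ritchie, 1967]{MR}
Meyer, A.~R. and Ritchie, D.~M. (1967).
\newblock The complexity of loop programs.
\newblock In {\em Proceedings of the 22nd ACM National Conference}, pages 465--469.

\bibitem[Piontkovski, 2017]{Piontkovski}
Piontkovski, D. (2017).
\newblock Homogeneous finitely presented monoids of linear growth.
\newblock arXiv:1712.06022.

\bibitem[Post, 1947]{Post}
Post, E.~L. (1947).
\newblock Recursive unsolvability of a problem of Thue.
\newblock {\em Journal of Symbolic Logic}, 12:1--11.

\bibitem[Sapir, 2015]{Sapir}
Sapir, M. (2015).
\newblock Minsky machines and algorithmic problems.
\newblock arXiv:1504.07736.

\bibitem[Savitch, 1970]{Savitch}
Savitch, W.~J. (1970).
\newblock Relationships between nondeterministic and deterministic tape complexities.
\newblock {\em Journal of Computer and System Sciences}, 4:177--192.

\bibitem[Todd and Coxeter, 1936]{TC}
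Todd, J.~A. and Coxeter, H.~S.~M. (1936).
\newblock A practical method for enumerating cosets of a finite abstract group.
\newblock {\em Proceedings of the Edinburgh Mathematical Society}, 5:26--34.

\end{thebibliography}

\end{document}
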